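\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\def\E{\mathrm E}
\def\P{\mathrm P}
\def\g{\gamma}
\def\b{\beta}
\def\R{\mathcal R}
\def\cE{\mathcal E}
\newcommand{\halmos}{\hfill$\Box$\medskip}

\begin{document}

\title{Uniform domination of the Hill estimator\\ and its generalizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized Hill and moment ratio estimators of Paulauskas and Vai\v{c}iulis improve on the classical ones when their tuning parameter is matched to the unknown second order parameter. We ask whether a single estimator, built from the $k$ largest observations, can have smaller asymptotic mean square error than all of them for all parameter values, and over how long a range of levels. For every $C>1$ an explicit nonlinear combination of the Hill and moment ratio estimators is strictly better than the Hill estimator at level $k/C$. For large $C$, one function of three logarithmic moments is better than the generalized estimators, with any tuning, at every level between $k/C$ and $k/D$, provided $D\ge(\kappa+\varepsilon)\ln^4C$. Here $\kappa=0.009825\ldots$ is an explicit constant. For scale invariant, power equivariant estimators it cannot be reduced, even if only the Hill estimator is to be beaten. We also find the smallest variance compatible with domination.
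\end{abstract}

\section{Introduction and formulation of results}

The Hill estimator \cite{Hill} is the usual benchmark for estimators of a positive extreme value index $\g$, and since \cite{HP} they have been compared by asymptotic mean square error (AMSE). Let $X_1,\dots,X_n$ be i.i.d.\ with distribution function $F$ and order statistics $X_{1,n}\le\dots\le X_{n,n}$. Put $U(t)=F^{\leftarrow}(1-1/t)$. We assume the second order condition
\begin{equation}\label{sorv}
\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\g}{A(t)}=x^\g\,\frac{x^\rho-1}{\rho},\qquad x>0,
\end{equation}
where $\g>0$, $\rho<0$, and $A(t)\to0$ has eventually constant sign. The sequence $k=k(n)$ satisfies
\begin{equation}\label{kn}
k\to\infty,\qquad k/n\to0,\qquad \sqrt k\,A(n/k)\to\mu\in\mathbb R.
\end{equation}

Paulauskas and Vai\v{c}iulis \cite{PV15} introduced the statistics
$$
G_n(k,r,u)=\frac1k\sum_{i=0}^{k-1}\Big(\frac{X_{n-i,n}}{X_{n-k,n}}\Big)^r\ln^u\frac{X_{n-i,n}}{X_{n-k,n}}
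$$
and, with $G_u=G_n(k,r,u)$, studied three families:
$$
\hat\g^{(1)}_n(k,r)=\frac{G_0-1}{rG_0},\qquad
\hat\g^{(2)}_n(k,r)=\frac{2G_1}{2rG_1+1+\sqrt{4rG_1+1}},\qquad
\hat\g^{(3)}_n(k,r)=\frac{rG_1-G_0+1}{r^2G_1}.
$$
At $r=0$ the first two reduce to the Hill estimator $\hat\g^H_n(k)=G_n(k,0,1)$, and the third to the moment ratio estimator of \cite{DJV}. The first family appeared in \cite{BSS,BGP,PV13}. It beats the Hill estimator for all $\g$ and $\rho$, but only when $r$ and $k$ are both given their optimal values, which depend on the unknown parameters. The later improvement by Lehmer means \cite{Penalva} is also obtained under optimal tuning.

Bias reduction gives improvements of another kind \cite{BDGM,FH,Peng}. In particular, the corrected Hill estimator of \cite{CGP} keeps the variance of the Hill estimator and removes its bias. It needs accurate estimates of the second order parameters, computed from a number of order statistics of larger order than $k$. Under (\ref{kn}), the $k$ largest observations do not allow consistent estimation of $\rho$. Confidence sets for this weakly identified situation were recently constructed in \cite{Zhou}. Shrinkage between the Hill estimator and a bias-reduced one was studied in \cite{BMV}.

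We ask the following question. Can one fixed function of the statistics $G_n(k,r,u)$ be better than all the estimators $\hat\g_n^{(j)}$, whatever the values of $r$, $\g$, $\rho$ and $\mu$? If so, at how many of their levels can it be better simultaneously? We have not found this question in the literature.

It is convenient to write
$$
q=\frac{\rho}{\rho-1}\in(0,1),\qquad \b=\frac{\mu}{\g(1-\rho)},\qquad
\R(\hat\g)=\lim_{B\to\infty}\limsup_{n\to\infty}\E\min\big\{B,\;k(\hat\g/\g-1)^2\big\}.
$$
When $\sqrt k(\hat\g/\g-1)$ has a limit law, $\R(\hat\g)$ is its second moment, that is, the AMSE in units of $\g^2/k$. Levels such as $k/D$ are rounded down. For $D\ge1$ we have
\begin{gather}
\R\big(\hat\g^H_n(k/D)\big)=D+\b^2D^{2\rho},\label{hill}\\
\R\big(\hat\g^{(j)}_n(k/D,r)\big)\ge D+\b^2b_D^2,\qquad b_D:=D^\rho(1-\rho)^{-3}.\label{env}
\end{gather}
The bound (\ref{env}) holds for $j=1,2,3$ and all $r$ with $\g r<1/2$ (and $\g r>-1$ if $j=2$); see Section 2. Lowering the level raises the variance and reduces the bias, so the Hill estimator at one level never dominates the Hill estimator at another.

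Our estimators are built from
$$
Q_u=\frac{G_n(k,0,u)}{u\,G_n(k,0,u-1)},\qquad
\hat Z_1=\sqrt k\,\frac{Q_1-Q_2}{Q_1},\qquad
\hat Z_2=\sqrt k\,\frac{Q_1-2Q_2+Q_3}{Q_1}.
$$
Thus $Q_1$ is the Hill estimator and $Q_2$ is the moment ratio estimator, both at level $k$. Throughout, $\ell=\ln C$.

The first result is a phenomenon of Stein's type \cite{Stein}. For $C>1$ define
$$
\hat\g^S_n=\hat\g^H_n(k/C)-\epsilon\,e^{-\hat Z_1^2/2}\big\{\hat\g^H_n(k/C)-Q_1+\max(\ell,2)(Q_1-Q_2)\big\},
$$
where $\epsilon=1$ if $\ell\ge2$, and $\epsilon=(C-1-\ell-\ell^2/2)/10$ if $\ell<2$.

\begin{theorem}\label{t1}
Let (\ref{sorv}) and (\ref{kn}) hold. For every $C>1$,
$$\R(\hat\g^S_n)<\R\big(\hat\g^H_n(k/C)\big).$$
If $\ell\ge2$ and $\mu=0$, then $\R(\hat\g^S_n)=C-(\sqrt2-1/\sqrt3)(C-1-\ell^2)$.
\end{theorem}

The gain of $\hat\g_n^S$ fades when $|\b|$ is large. The next estimator keeps its gain. Fix $T\ge1$, let $\xi$ be standard normal, and put
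\begin{equation}\label{f}
\eta=\P(|\xi|>T/2),\qquad M=\frac{\ell+3}{1-\eta},\qquad
f(x,y)=x\min\Big\{M,\frac{|x|}{(|y|-T)_+}\Big\},
\end{equation}
with $f(x,y)=Mx$ for $|y|\le T$. Define
$$
\hat\g^A_n=Q_1\big(1-k^{-1/2}f(\hat Z_1,\hat Z_2)\big).
$$
This is a truncated form of Aitken's extrapolation of $Q_1,Q_2,Q_3$. The correction has the form used by Peng \cite{Peng}, and the ratio $\hat Z_2/\hat Z_1$ is closely related to the estimator of $\rho$ in \cite{FGH}. Here that ratio is not consistent, and the truncation is what makes domination possible.

\begin{theorem}\label{t2}
Let (\ref{sorv}) and (\ref{kn}) hold, and let $C>1$.
\begin{itemize}
\item[(a)] If $\mu=0$, then $\R(\hat\g^A_n)\le1+M^2$.
\item[(b)] If $q\ge1/M$, then $\R(\hat\g^A_n)\le1+(T+3)^2M^2/q^2$ for every $\mu$.
\item[(c)] In all cases $\R(\hat\g^A_n)\le c_TM^4+\b^2b_C^2$, where
$$c_T=1+(T+3)^2+4(T+3)^3/(\eta^2T).$$
\end{itemize}
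\end{theorem}

By (c) and (\ref{env}), $\hat\g^A_n$ is strictly better than every $\hat\g_n^{(j)}(k/D,r)$ with $c_TM^4<D\le C$.

To show that these bounds have the right order, we specify the competitors. Let $\cE$ be the class of estimators
$$
\Phi_k\Big(\ln\frac{X_{n,n}}{X_{n-k,n}},\dots,\ln\frac{X_{n-k+1,n}}{X_{n-k,n}}\Big),
$$
where the $\Phi_k$ are arbitrary Borel functions with $\Phi_k(cy)=c\,\Phi_k(y)$ for $c>0$. These estimators are unchanged by rescaling the data, and they are multiplied by $c$ when the data are raised to the power $c$. Both $\hat\g^S_n$ and $\hat\g^A_n$ belong to $\cE$.

Let $\bar\R(\hat\g;\b,\rho)$ be the supremum of $\R(\hat\g)$ over all $F$ and $k(n)$ satisfying (\ref{sorv}) and (\ref{kn}) with given $\b$ and $\rho$. The estimators that are never worse than the Hill estimator at level $k/C$ form the class
$$
\cE(C)=\big\{\hat\g\in\cE:\ \bar\R(\hat\g;\b,\rho)\le C+\b^2C^{2\rho}\ \text{ for all }\b\in\mathbb R,\ \rho<0\big\}.
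$$
Let $\omega=0.69505\ldots$ be the root in $(1/2,1)$ of $(2\omega-1)^2e^\omega=1-\omega$, and put
\begin{equation}\label{kappa}
\kappa=\frac{(1-\omega)e^{-2\omega}}{16\,\omega^2}=0.009825\ldots
\end{equation}

\begin{theorem}\label{t3}
Let $C\ge1$ and $\hat\g\in\cE(C)$.
\begin{itemize}
\item[(a)] $\bar\R(\hat\g;0,\rho)\ge1+\ell^2$. If $C=1$, then $\bar\R(\hat\g;\b,\rho)=1+\b^2$ for all $\b,\rho$.
\item[(b)] $\bar\R(\hat\g;\b,\rho)\ge\b^2(q\ell-1)_+^2\exp\{-\b^2q^4/(1-q^2)\}$.
\item[(c)] If also $\hat\g\in\cE(D)$ with $D\ge1$, then $D\ge\kappa\,\ell^2(\ell^2-13)$.
\end{itemize}
\end{theorem}

Part (a) shows that the condition $C>1$ in Theorem \ref{t1} is necessary. Our main result is that the constant in (c) is exact.

\begin{theorem}\label{t4}
For every $\varepsilon>0$ and all sufficiently large $C$ there is an explicit estimator $\hat\g^*_n\in\cE$, a function of $k,Q_1,Q_2,Q_3$, such that under (\ref{sorv}) and (\ref{kn})
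$$
\R(\hat\g^*_n)<D+\b^2b_D^2\qquad\text{whenever }\ (\kappa+\varepsilon)\ell^4\le D\le C .
$$
Hence $\hat\g^*_n$ is strictly better than $\hat\g_n^{(j)}(k/D,r)$ for all these $D$ and all $j,r$ as in (\ref{env}).
\end{theorem}

\begin{corollary}\label{c1}
As $C\to\infty$,
$$
\inf\{D\ge1:\ \cE(C)\cap\cE(D)\ne\emptyset\}\sim\kappa\ln^4C,\qquad
\inf_{\hat\g\in\cE(C)}\bar\R(\hat\g;0,\rho)\sim\ln^2C .
$$
Moreover, uniformly in $q\ge10/\ln C$,
$$
\inf_{\hat\g\in\cE(C)}\ \sup_{\b}\ \bar\R(\hat\g;\b,\rho)\asymp\Big(\frac{1-\rho}{\rho}\Big)^2\ln^2C .
$$
\end{corollary}

Section 2 compares the estimators, Section 3 contains the conclusions, and all proofs of the theorems are collected in Section 4.

\section{Theoretical comparison of the estimators}

Put $R=\g r$ and $d=1-R$. By the main theorem of \cite{PV15}, for $R<1/2$ the variable $\sqrt k(\hat\g^{(j)}_n(k,r)-\g)$ is asymptotically $\mathcal N(\mu\nu_j,\sigma_j^2)$, where
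\begin{gather*}
\nu_1=\frac d{d-\rho},\qquad \nu_2=\nu_1^2\Big(1-\frac{\rho}{1-R^2}\Big),\qquad \nu_3=\nu_1^2,\\
\sigma_1^2=\frac{\g^2d^2}{1-2R},\qquad
\sigma_2^2=\frac{\g^2d^2(1-2R+2R^4)}{(1+R)^2(1-2R)^3},\qquad
\sigma_3^2=\frac{2\g^2d^4}{(1-2R)^3}.
\end{gather*}
For $j=2$ one must add the condition $R>-1$, since for $R<-1$ this estimator converges to $\g/R^2$. The information inequality for the exponential law, or a direct calculation, gives $\sigma_j^2\ge\g^2$. Since $d>1/2$, we also have $\nu_j\ge(1-2\rho)^{-2}\ge(1-\rho)^{-4}$. At level $k/D$ the limit law, still with the normalization $\sqrt k$, is $\mathcal N(\mu D^\rho\nu_j,D\sigma_j^2)$. This gives (\ref{hill}) and (\ref{env}). Note that (\ref{env}) covers the optimal values of $r$ found in \cite{PV15}.

For $C\ge e^2$ the estimator $\hat\g^S_n$ is a weighted mean of $\hat\g^H_n(k/C)$ and $(1-\ell)Q_1+\ell Q_2$. By Theorems \ref{t1} and \ref{t3}(a), at $\mu=0$ it achieves the fraction $\sqrt2-1/\sqrt3=0.836\ldots$ of a reduction that no member of $\cE(C)$ can exceed. The table gives the AMSE at $\mu=0$ divided by that of $\hat\g^H_n(k/C)$.

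\begin{center}
\begin{tabular}{l|cccc}
$C$&10&20&50&100\\\hline
$\hat\g^S_n$&0.69&0.58&0.44&0.35\\
lower bound in $\cE(C)$&0.63&0.50&0.33&0.22
\end{tabular}
\end{center}

Our inequalities hold for every sequence (\ref{kn}), so they apply in particular when $k/C$ is the optimal level of the competitor. They therefore imply superiority in the sense of \cite{HP}, for every $\rho$. Theorem \ref{t4} needs less: it suffices that the optimal level lies somewhere between $k/C$ and $k/((\kappa+\varepsilon)\ell^4)$.

The last relation in Corollary \ref{c1} also has a simple meaning. When $\rho$ is known, the estimator $Q_1-(Q_1-Q_2)/q$ has no asymptotic bias, and its risk is $1+q^{-2}$. The requirement of never losing to the Hill estimator at level $k/C$ thus costs a factor of order $\ln^2C$.

The fourth power can be explained informally. As $\rho\to0$, domination at level $k/C$ forces a bias correction of at least $\ell\hat Z_1$. When $q$ is a large multiple of $1/\ell$, this correction is too big. The two situations can be told apart only through $\hat Z_2$, whose mean is $q$ times that of $\hat Z_1$. They remain confounded until $\hat Z_1$ is of order $\ell$, and by then the error is of order $\ell^2$.

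\section{Conclusions}

The Hill estimator at any level can be improved for all $\g$, $\rho$ and $\mu$ at once, as soon as any fixed extra proportion of order statistics is allowed. No consistent estimator of $\rho$ is needed. One estimator can dominate the Hill estimator and its generalizations on a long range of levels, and Corollary \ref{c1} gives the exact asymptotics of the longest such range.

Theorem \ref{t1} applies to moderate $C$, whereas Theorems \ref{t2} and \ref{t4} are of theoretical interest. For example, with $T=2$ the condition $c_TM^4<C$ holds for $C=10^{10}$ and fails for $C=10^9$. All our results concern limit laws, and we make no claim about finite samples. The exact constant in the last relation of Corollary \ref{c1} remains open.

\section{Proofs}

We write $\theta=\b q$, and $\|\cdot\|$ for the $L^2$ norm. The Laguerre polynomials $L_j$ are orthonormal for the standard exponential law.

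\begin{lemma}\label{l1}
Under (\ref{sorv}) and (\ref{kn}), for $C>1$,
$$
\Big(\sqrt k\,(Q_1/\g-1),\ \hat Z_1,\ \hat Z_2,\ \sqrt k\,(\hat\g^H_n(k/C)/\g-1)\Big)\xrightarrow{d}(Z_0,Z_1,Z_2,H).
$$
The limit is Gaussian. The $Z_j$ are independent $\mathcal N(\b q^j,1)$ variables, $H\sim\mathcal N(\b C^\rho,C)$, $\mathrm{Cov}(H,Z_0)=1$ and $\mathrm{Cov}(H,Z_1)=-\ell$.
\end{lemma}

\noindent{\it Proof.} By \cite[Theorem B.2.18]{HF}, as $t\to\infty$, uniformly in $y\ge0$,
$$
\ln U(te^y)-\ln U(t)=\g y+A(t)\{(e^{\rho y}-1)/\rho+o(1)\}.
$$
Write $X_i=U(e^{W_i})$ with standard exponential $W_i$, and take $t=\exp W_{n-k,n}$. Then $\sqrt kA(t)\to\mu$ in probability. The differences $W_{n-i,n}-W_{n-k,n}$, $0\le i<k$, are the ordered values of i.i.d.\ standard exponential variables $Y_1,\dots,Y_k$. The law of large numbers gives
$$
\frac{G_n(k,0,u)}{u!\,\g^u}=\frac1k\sum_{i=1}^k\frac{Y_i^u}{u!}+\frac{\mu}{\g\sqrt k}\,\frac{(1-\rho)^{-u}-1}{\rho}+o_p(k^{-1/2}),\qquad u=1,2,3.
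$$
Taking ratios and differences, we find that the first three coordinates equal
$$-k^{-1/2}\sum_iL_{j+1}(Y_i)+\b q^j+o_p(1),\qquad j=0,1,2.$$

Let $m=\lfloor k/C\rfloor$, let $y_m$ be the $(m+1)$th largest $Y_i$, and put $\chi_y(x)=(x-y-1)1\{x>y\}$. The same expansion at level $m$ shows that the last coordinate is $\sqrt k\,m^{-1}\sum_i\chi_{y_m}(Y_i)+\b C^\rho+o_p(1)$. The functions $\chi_y$, $y\ge0$, are centred, depend continuously on $y$ in $L^2$, and form a Donsker class. Since $y_m\to\ell$ in probability, we may replace $\chi_{y_m}$ by $\chi_\ell$. It remains to apply the central limit theorem and the identity $\E\,C\chi_\ell(Y)p(Y)=\E(Y-1)p(Y+\ell)$ with $p=C\chi_\ell$, $-L_1$ and $-L_2$.\halmos

\noindent{\it Proof of Theorem \ref{t1}.} Put
$$
V=H-Z_0+\ell Z_1,\qquad N=(1-\ell/2)_+,\qquad \phi=e^{-Z_1^2/2},\qquad \Delta=\phi\,(V+2NZ_1).
$$
By Lemma \ref{l1}, $\R(\hat\g^S_n)=\E(H-\epsilon\Delta)^2$. The variable $V$ is independent of $(Z_0,Z_1)$. Its variance is $\sigma^2=C-1-\ell^2>0$ and its mean is $\theta v$, where $v=\ell-(1-C^\rho)/q$. With $x=-\rho\ell$,
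$$
0<\frac{1-C^\rho}q=1-e^{-x}+\ell\,\frac{1-e^{-x}}x\le1-e^{-x}+\frac\ell2(1+e^{-x})\le\ell+N.
$$
Hence $-N\le v\le\ell$.

Let $e_1=\E\phi=2^{-1/2}e^{-\theta^2/4}$ and $e_2=\E\phi^2=3^{-1/2}e^{-\theta^2/3}$. Weighting by $\phi$ turns the law of $Z_1$ into $\mathcal N(\theta/2,1/2)$, and weighting by $\phi^2$ turns it into $\mathcal N(\theta/3,1/3)$. Therefore
\begin{align*}
\E H\Delta&=e_1\big\{\sigma^2-\ell N+(\b C^\rho+\ell\theta/2)\,\theta\,(v+N)\big\},\\
\E\Delta^2&=e_2\big\{\sigma^2+4N^2/3+\theta^2(v+2N/3)^2\big\}.
\end{align*}
If $\ell\ge2$, then $N=0$. Using $e_2\le e_1$ and $\b\theta\ge0$, we get
$$
\E(H-\Delta)^2-\E H^2\le-e_1\{\sigma^2+\theta^2v(\ell-v)\}<0 .
$$
For $\theta=0$ this difference equals $-(2e_1-e_2)\sigma^2$, as stated.

If $\ell<2$, then $\sigma^2-\ell N=10\epsilon>0$, so $\E H\Delta\ge10\epsilon e_1$. Also $\sigma^2<2.4$, $|v+2N/3|\le2$ and $\theta^2e^{-\theta^2/12}\le12/e$. These give $\E\Delta^2\le18e_1$. Thus $\E(H-\epsilon\Delta)^2-\E H^2\le-2\epsilon^2e_1<0$.\halmos

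\noindent{\it Proof of Theorem \ref{t2}.} Write $f=f(Z_1,Z_2)$. By Lemma \ref{l1},
$$\R(\hat\g_n^A)=1+\E(f-\b)^2.$$
Part (a) follows from $|f|\le M|Z_1|$.

Put $w=f/Z_1$ and $w_0=\min(M,1/q)$. Then $1/w=\max\{1/M,(|Z_2|-T)_+/|Z_1|\}$ and $1/w_0=\max\{1/M,q\}$. Hence
$$
|Z_1|\,|w-w_0|\le ww_0\,\big|(|Z_2|-T)_+-q|Z_1|\big|\le Mw_0\,(T+|Z_2-qZ_1|).
$$
The variable $Z_2-qZ_1$ is centred and has variance at most $2$. Since $f-w_0\theta=Z_1(w-w_0)+w_0(Z_1-\theta)$, we obtain
\begin{equation}\label{lip}
\|f-w_0\theta\|\le(T+3)Mw_0 .
\end{equation}
If $q\ge1/M$, then $w_0\theta=\b$. This proves (b), and also (c) for such $q$.

For the remaining case we use, for $D\ge1$,
\begin{equation}\label{bD}
1-(\ln D+3)q=\frac{1+(\ln D+2)\rho}{1-\rho}\le\frac{D^\rho e^{2\rho}}{1-\rho}\le b_D .
\end{equation}
Let $q<1/M$. By symmetry we may take $\b\ge0$. Put $\Delta=f-M\theta$ and $K=(T+3)M^2$, so that $\|\Delta\|\le K$. Then
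\begin{equation}\label{dec}
\R(\hat\g^A_n)\le1+K^2+\b^2(1-Mq)^2-2\b(1-Mq)\,\E\Delta .
\end{equation}
If $\E\Delta\ge-\eta M\theta$, the last two terms sum to at most $\b^2(1-(1-\eta)Mq)^2$. By (\ref{bD}) this is at most $\b^2b_C^2$, and (c) follows.

The inequality $\E\Delta\ge-\eta M\theta$ is clear if $\eta M\theta\ge K$. It also holds if $q\theta\le T/2$. Indeed, $f(\cdot,y)$ is odd and nonnegative on $(0,\infty)$, so $\E f(Z_1,y)\ge0$ for all $y$. For $|y|\le T$ this mean equals $M\theta$, and $\P(|Z_2|\le T)\ge1-\eta$.

Otherwise $\theta<(T+3)M/\eta$ and $\b=\theta/q<2\theta^2/T$. Then the last term of (\ref{dec}) is at most $2\b K\le4(T+3)^3M^4/(\eta^2T)$, and the preceding term is at most $\b^2b_C^2$. So (c) holds again.\halmos

\noindent{\it Proof of Theorem \ref{t3}.} We pass to a Gaussian limit experiment, an approach used for minimax bounds in \cite{Drees}.

Fix $\rho<0$ and $\mu\in\mathbb R$. Let $1-F(x)=(1-p)x^{-1}+px^{\rho-1}$ for $x\ge1$, where $p\neq0$ is small and $p\mu\le0$. Then (\ref{sorv}) holds with $\g=1$ and $A(t)=\rho p(1-p)^{\rho-1}t^\rho$. Take $k=\lfloor cn^{-2\rho/(1-2\rho)}\rfloor$ with a suitable $c$ if $\mu\ne0$, and a smaller power of $n$ if $\mu=0$. Then (\ref{kn}) holds, and $k(n)$ takes every large integer value.

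Given $X_{n-k,n}$, the log-excesses form an ordered sample of size $k$ from the density
$$e^{-y}\{1+p_n((1-\rho)e^{\rho y}-1)\},$$
where $\sqrt k\,p_n\to\mu/\rho$ in probability. The perturbation is bounded, so replacing $p_n$ by $\mu/(\rho\sqrt k)$ changes the law of the sample by $o(1)$ in Hellinger distance. We may therefore work with i.i.d.\ $Y_1,\dots,Y_k$ of density $e^{-y}(1+k^{-1/2}\psi(y))$. By the generating function of the Laguerre polynomials,
$$
\psi(y)=\frac\mu\rho\big((1-\rho)e^{\rho y}-1\big)=-\b\sum_{j\ge0}q^jL_{j+1}(y).
$$

Let $\tau_k=\sqrt k(\hat\g-1)$. For standard exponential $Y_i$ this sequence is tight, because $\bar\R(\hat\g;0,\rho)\le C$. Choose a subsequence along which $\tau_k$ and the sums $-k^{-1/2}\sum_iL_{j+1}(Y_i)$, $j\ge0$, converge jointly to $(\tau,\xi_0,\xi_1,\dots)$. The $\xi_j$ are independent standard normal, and $\E\tau^2\le C$. For a square summable sequence $\mathbf m$, let $\P_{\mathbf m}$ have density $\exp\sum_j(m_j\xi_j-m_j^2/2)$.

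Now let the $Y_i$ have the perturbed density, and multiply them by $1+u/\sqrt k$. The resulting model is locally asymptotically normal, with score $\psi-uL_1$. By Le Cam's third lemma \cite[Theorems 6.6 and 7.2]{vdV}, the limit law of $\tau_k$ along our subsequence is the law of $\tau$ under $\P_{(\b+u,\b q,\b q^2,\dots)}$. By homogeneity of $\Phi_k$, it is also the limit law for $u=0$, shifted by $u$.

Taking $\b=0$ gives $\E\,\tau e^{u\xi_0-u^2/2}=\E\tau+u$, and so $\E\tau\xi_0=1$. Taking $u=-\b$ gives
\begin{equation}\label{lim}
\E_{\theta,q}(\b+\tau)^2\le\bar\R(\hat\g;\b,\rho)\le C+\b^2C^{2\rho},
\end{equation}
where $\E_{\theta,q}$ corresponds to $\mathbf m=(0,\theta,\theta q,\theta q^2,\dots)$.

Fix $\theta>0$, put $\b=\theta/q$, and let $q\to0$. By (\ref{lim}),
$$
\E_{\theta,q}\tau\le-\b(1-C^\rho)+C^{1-\rho}/(2\b)\longrightarrow-\ell\theta .
$$
The densities converge in $L^2$, so
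\begin{equation}\label{slope}
\E_{\theta,0}\tau=\E\,\tau e^{\theta\xi_1-\theta^2/2}\le-\ell\theta,\qquad\theta>0.
\end{equation}
The opposite inequality holds for $\theta<0$. Hence $\E\tau=0$ and $\E\tau\xi_1\le-\ell$. Bessel's inequality gives $\E\tau^2\ge1+\ell^2$. If $C=1$, then $\E\tau^2\le1=\E\tau\xi_0$ forces $\tau=\xi_0$, and both sides of (\ref{lim}) equal $1+\b^2$. This proves (a).

For (b) we use the Cauchy--Schwarz argument of \cite{BL}. The squared distance between the sequences $\mathbf m$ corresponding to $(\theta,q)$ and $(\theta,0)$ is $\delta=\b^2q^4/(1-q^2)$. By (\ref{slope}) and its counterpart for $\theta<0$,
$$
\b^2(q\ell-1)_+^2\le\big(\E_{\theta,0}(\b+\tau)\big)^2\le e^{\delta}\,\E_{\theta,q}(\b+\tau)^2 .
$$
Together with (\ref{lim}), this is (b).

Finally, put $s=1-1/(2\omega)=0.28063\ldots$ The equation for $\omega$ gives
\begin{equation}\label{ks}
\kappa=\omega s^2\{(1-s)^2e^{-\omega}-s^2\}=\frac{\omega^2s^4}{1-\omega}.
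\end{equation}
Part (c) is trivial if $\ell^2\le13$. Otherwise take $q=1/(s\ell)<1$ and $\b^2=\omega(1-q^2)/q^4$. If $\hat\g\in\cE(D)$, then (b) gives
$$
D\ge\bar\R(\hat\g;\b,\rho)-\b^2\ge\b^2\{(1/s-1)^2e^{-\omega}-1\}=\kappa\ell^4(1-q^2).
$$
Since $s^{-2}<13$, this proves (c).\halmos

For Theorem \ref{t4} we modify $f$ when its first argument is $O(M)$. Put $z_1=0.31$ and $z_2=(T+4)/\eta$, and define
$$
h_z(y)=\begin{cases}
s+(1-s)\exp(-\sqrt\omega\,y-\omega/2),&0\le z\le z_1,\\
\exp(-y/\sqrt3-1/6),&z_1<z\le z_2,\\
\min\{1,\ z/(|y|-T)_+\},&z>z_2.
\end{cases}
$$
The first branch is the function for which the Cauchy--Schwarz step above becomes an equality in the limit. The estimator of Theorem \ref{t4} is
$$
\hat\g^*_n=Q_1\big(1-k^{-1/2}f^*(\hat Z_1,\hat Z_2)\big),\qquad f^*(x,y)=Mx\,h_{|x|/M}(y\,\mathrm{sgn}\,x).
$$
Note that $f^*=f$ for $|x|>z_2M$, and that $0\le h_z(y)\le1+e^{|y|}$.

\begin{lemma}\label{l2}
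Let $z\ge0$, $t>0$ and $m_i=\E h_z(t+\xi)^i$. Then $m_1\le1$ and
$$z^2m_2-2z^3m_1/t\le\kappa .$$
\end{lemma}

\noindent{\it Proof.} The bound on $m_1$ is immediate. For fixed $m_1$ and $m_2$, the cubic in $z$ equals
$$
\Psi\cdot\{3(z/z_*)^2-2(z/z_*)^3\},\qquad z_*=\frac{tm_2}{3m_1},\qquad\Psi=\frac{t^2m_2^3}{27m_1^2}.
$$
In particular it is at most $\Psi$.

\smallskip
{\it First branch.} Put $v=\sqrt\omega\,t$, $a=e^\omega=2.00381\ldots$, $y=e^{-v}/(2\omega-1)$ and $S=1+2y+ay^2$. Then $m_1=s(1+y)$ and $m_2=s^2S$, so
$$
\Psi(v)=\frac{s^4v^2S^3}{27\omega(1+y)^2},\qquad
v\,(\ln\Psi)'=2-\frac{ve^{-v}p}{2\omega-1},\qquad
p=\frac{6(1+ay)}S-\frac2{1+y}>0 .
$$
At $v=\omega$ we have $y=(2\omega-1)/(1-\omega)$ and $S=3\omega/(1-\omega)$. Substitution and (\ref{ks}) give $\Psi(\omega)=\kappa$ and $\Psi'(\omega)=0$. Next,
$$
\frac{dp}{dy}=-\frac{6(aS+2-2a)}{S^2}+\frac2{(1+y)^2}.
$$
Since $S\le a(1+y)^2$, this is negative when $S>3(1-1/a)$. That condition holds for $v\le2.2$, where $S>1.7$. So $p$ increases with $v$ on $(0,2.2]$.

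It follows that $ve^{-v}p$ increases on $(0,1]$, so the maximum of $\Psi$ on this interval is $\Psi(\omega)$. For $v\ge1$ we use $2\omega-1<0.391$ and four numerical evaluations.
\begin{itemize}
\item At $v=1$, $p>2.6$. On $[1,1.6]$, $ve^{-v}>0.323$, and hence $\Psi'<0$.
\item At $v=1.6$, $p>3.4$. On $[1.6,2.2]$, $ve^{-v}>0.243$, and hence $\Psi'<0$.
\item At $v=2.2$, $\Psi/v^2<0.00104$. As $\Psi/v^2$ decreases, $\Psi<0.00936<\kappa$ on $[2.2,3]$.
\item At $v=3$, $m_2<0.1015$. As $m_2$ decreases, $z^2m_2<0.00976<\kappa$ for $v\ge3$ and $z\le z_1$.
\end{itemize}

{\it Second branch.} With $v=t/\sqrt3$ we have $m_1=e^{-v}$ and $m_2=e^{1/3-2v}$. Thus
$$\Psi=v^2e^{1-4v}/9\le1/(36e),\qquad z_*=ve^{1/3-v}/\sqrt3 .$$
If $v\ge2/3$, then $\Psi<0.0094<\kappa$. If $v<2/3$, then $z_*<0.276$ and $z/z_*>1.12$, so the cubic is less than $0.954/(36e)<0.00975<\kappa$.

\smallskip
{\it Third branch.} Put $h=h_z(t+\xi)$ and $h_0=\min(1,z/t)$. As in the proof of (\ref{lip}), $z|h-h_0|\le h_0(T+|\xi|)$. Since $z\ge T+1$, we get $\|zh-zh_0\|\le zh_0$. Hence $\|zh-z^2/t\|\le z^2/t$, which says that the cubic is nonpositive.\halmos

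\noindent{\it Proof of Theorem \ref{t4}.} Since $M\sim\ell/(1-\eta)$, and $\eta\to0$ as $T\to\infty$, it is enough to prove the inequality for $\kappa'M^4\le D\le C$, with $T$ and $\kappa'>\kappa$ fixed. The function $f^*$ is continuous almost everywhere, so $\R(\hat\g_n^*)=1+\E(f^*-\b)^2$, where $f^*=f^*(Z_1,Z_2)$. By symmetry we may take $\theta\ge0$. Put $t=q\theta$, the mean of $Z_2$.

Suppose that the inequality fails along a sequence of values $(C,D,\theta,q)$ with $C\to\infty$. Passing to a subsequence, we may assume that $\theta/M$ and $t$ have limits in $[0,\infty]$. Below, $c$ denotes positive constants that do not change along the sequence.

\smallskip
{\it Case 1: $\lim\theta/M>z_2$.} The event $|Z_1|\le z_2M$ has probability at most $e^{-c\theta^2}$. It is independent of $Z_2$, and $\E e^{2|Z_2|}\le ce^{2\theta}$. Hence $\|f^*-f\|\to0$. By (\ref{lip}), eventually
$$
\|f^*-w_0\theta\|\le(T+4)Mw_0\le\eta w_0\theta .
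$$
If $q<1/M$, this and (\ref{bD}) give $\|f^*-\b\|\le\b(1-(1-\eta)Mq)\le\b b_C\le\b b_D$.

If $q\ge1/M$, then $\|f^*-\b\|\le\min\{\eta\b,(T+4)M/q\}$. When $(\ln D+3)q\le1-\eta$, the first bound is at most $\b b_D$ by (\ref{bD}). Otherwise the square of the second bound is $O(M^2\ln^2D)=o(D)$.

In each situation $\R(\hat\g_n^*)\le\b^2b_D^2+o(D)$, a contradiction.

\smallskip
In the remaining cases $\theta=O(M)$. By (\ref{bD}), $b_D^2\ge1-2(\ln D+3)q$. So we reach a contradiction if we show that eventually
\begin{equation}\label{J}
J:=\E f^{*2}-2\b\,\E f^*+2(\ln D+3)\b\theta<D-1 .
\end{equation}

{\it Case 2: $\theta=O(M)$ and $t\to0$.} Put $a_\pm(x)=\E h_{x/M}(\pm Z_2)$ for $x>0$, and fix $\eta'$ with $\P(|\xi|>T)<\eta'<\eta$. Inspection of the three branches shows that eventually, for all $x$,
$$
a_+(x)\ge1-\eta',\qquad a_-(x)\le a_+(x)+ct,\qquad\E h_{x/M}(\pm Z_2)^2\le c .
$$
With $\varphi$ the standard normal density,
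$$
\E f^*=M\int_0^\infty x\{a_+(x)\varphi(x-\theta)-a_-(x)\varphi(x+\theta)\}\,dx\ge(1-\eta')M\theta-cMt .
$$
Now use $\ln D+3\le(1-\eta)M$ and $\b t=\theta^2$. For $\theta>0$,
$$
J\le cM^2(1+\theta^2)-2(\eta-\eta')M\theta^3/t\le c\,(M^2+M^4t^2)=o(M^4).
$$
For $\theta=0$ we have $J\le cM^2$. This proves (\ref{J}).

\smallskip
{\it Case 3: $\theta=O(M)$ and $t$ is bounded away from $0$.} Here $\b=\theta^2/t=O(M^2)$, so the last term of $J$ is $O(M^3\ln D)=o(D)$. Since $\E[Z_1^2;Z_1<0]\le e^{-\theta^2/2}$ and $\E e^{2|Z_2|}\le ce^{2\theta}$, the event $Z_1<0$ contributes $O(M^3)$ to the first two terms. Given $Z_1=Mz>0$, Lemma \ref{l2} yields
$$
\E(f^{*2}-2\b f^*\mid Z_1)=M^4z^2m_2-\frac{2M^2z\theta^2m_1}t\le\kappa M^4+\frac{2MZ_1|Z_1^2-\theta^2|}t .
$$
The last term has expectation $O(M^3)$. Thus $J\le\kappa M^4+o(D)$, and (\ref{J}) follows from $D\ge\kappa'M^4$.\halmos

\noindent{\it Proof of Corollary \ref{c1}.} The first relation follows from Theorems \ref{t3}(c) and \ref{t4}. For fixed $T$ and large $C$, Theorem \ref{t2}(c) gives $\hat\g^A_n\in\cE(C)$. The second relation then follows from Theorems \ref{t2}(a) and \ref{t3}(a), on taking $T$ large.

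The upper bound in the third relation is Theorem \ref{t2}(b). For the lower bound, take $\b^2=(1-q^2)/q^4$ in Theorem \ref{t3}(b). If $q\ell\ge10$, the supremum over $\b$ is at least $\ell^2(1-q^2)/(4q^2)$. It is also at least $\ell^2$, by Theorem \ref{t3}(a). Averaging these bounds with weights $4/5$ and $1/5$ gives $\ell^2/(5q^2)$.\halmos

\end{document}
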